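# Globally Near-Optimal Queueing Network Controls via On-Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization methods such as PPO find good scheduling policies for large queueing networks, although they fit value functions only on the states that the current policy visits. Standard global guarantees for these methods require accuracy on the states visited by an optimal policy, or pay a density ratio that can be exponentially large. We prove that heavily loaded multiclass queueing networks require neither. For any policy whose queues stay on the diffusion scale, the distance from the global optimum is controlled by the Bellman residual within a polylogarithmic distance of the policy's own trajectory. For randomized policies in a band around the nominal allocation, the residual on the trajectory itself suffices. The constants are polynomial in the network size and in the logarithm of the horizon. The routing and the number of bottlenecks are arbitrary.

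As a result, near-optimality can be certified by simulating a single policy. Moreover, polynomially many proximal updates, each requiring only an accurate on-policy regression, lead from any initial policy in the band to a near-optimal one. The initial policy need not be stable. In heavy traffic this gives a long-run average cost within a factor $1+\delta$ of the optimum.

***Keywords:*** Multiclass Queueing Network, Reinforcement Learning, Bellman Residual, Gradient Domination, Heavy Traffic

## 1 Introduction

Scheduling a large multiclass queueing network (MQN) in heavy traffic is a long-standing problem of applied probability. The number of relevant states is exponential in the number of job classes, and closely related control problems are provably intractable [22]. Dai and Gluzman [9] showed by experiment that proximal policy optimization (PPO) [24] nevertheless does well. Their neural network policies beat the best available heuristics on networks with up to 21 classes. They are close to optimal on the small networks for which the optimum can be computed.

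The theory in [9] explains why a PPO step helps: if the surrogate objective is negative and the step is small, the cost decreases. It leaves open the converse, which is what matters when training ends. *If the surrogate can no longer be improved, is the policy close to the global optimum?* The surrogate and the value regression are averages over the states that the current policy visits, and an optimal policy may live elsewhere. Even at a single station with load $1-\varepsilon$, two priority rules keep their work in different buffers. Their typical states are of order $1/\varepsilon$ apart, and each rule visits the typical states of the other exponentially rarely.

The general theory handles this difficulty by assumption. Its bounds contain a distribution mismatch or concentrability coefficient, which compares the states of an optimal policy with the training states [1, 16, 20]. Global results for linear-quadratic control and inventory models use the special form of the policies and value functions in those models [5, 8, 11].

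For queueing models, Grosof, Maguluri and Srikant [12] prove convergence of the natural policy gradient method with exact value functions. Murthy, Grosof, Maguluri and Srikant [21] allow evaluation errors, but measure them under the stationary distribution of the optimal policy. Wang, Zhang and Ying [26] prove convergence of a zeroth-order method to a stationary point. We know of no earlier result for general MQNs that derives global near-optimality from on-policy quantities with polynomial constants.

In this paper we prove such a result. Let $H$ be the discount horizon and $r(\pi)$ the normalized discounted cost of a policy $\pi$. In heavy traffic the optimal cost $r^*$ is of order $\sqrt H$. We identify a class of randomized policies in which, for large $H$, every policy $\pi$ and every approximate value function $f$ satisfy

$$
r(\pi)-r^*\ \le\ \delta\sqrt H+\operatorname{poly}(N,\log H,1/\delta)\cdot \operatorname{Res}(\pi,f).
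$$

Here $N$ is the size of the network and $\operatorname{Res}(\pi,f)$ is the mean Bellman residual of $f$ along trajectories of $\pi$. The benchmark $r^*$ is the optimum over all controls, not only over the class.

The proof uses several known ideas. Reflected dynamics have a least-regulator property [13], which makes the total number of jobs nearly convex in the cumulative allocations. Convexity in open-loop controls is exploited for diffusions in [17]. Our policy class is a discrete counterpart of the bounded drift controls of [3, 4], and the comparison of queueing and Brownian value functions has a long history; see [7]. Harnack inequalities are proved by coupling and change of measure in [2]. The new step is a mixture of two controlled networks that stays within distance $d$ of the first and loses only order $\sqrt d$ to service noise. It converts open-loop convexity into a statement about feedback policies and arbitrary, possibly rough, value functions.

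The paper makes the following contributions.

1. In Section 3.2 we show that local optimality implies global near-optimality. The policy may be deterministic. If its queues stay on the diffusion scale, the residual needs to be small only within a polylogarithmic distance of the visited states.
2. In Section 3.3 we remove the neighborhood for randomized policies in a band. This gives the inequality above, and a certificate of near-optimality that can be checked by simulation.
3. In Section 4 we prove that proximal updates with on-policy accuracy reach a near-optimal policy in polynomially many iterations.
4. In Section 5 we transfer the guarantee to the long-run average cost. No stable expert policy is used, which addresses a question raised in [9].

The results have two limits. The exponents are large and not optimized, so the theorems do not reach the loads used in the experiments of [9]. We also do not prove that a neural network attains any given regression error. What we prove is that on-policy regression is the only learning problem that has to be solved.

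## 2 Control of multiclass queueing networks

We write $|x|$ for the $\ell^1$ norm, $e_j$ for the $j$th unit vector, $e_0=0$, and $\mathbf 1$ for the vector of ones. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 General formulation

We use the model of [9, Section 2.2]. There are $J$ classes, and station $l$ serves the classes in $\mathcal B(l)$. Class $j$ has Poisson arrivals of rate $\lambda_j$ and exponential services of rate $\mu_j$. After service, a class $j$ job joins class $k$ with probability $R_{jk}$ and leaves with probability $R_{j0}$. With $R=(R_{jk})_{j,k\ge1}$, the matrix $Q=I-R^T$ is invertible. The total arrival rates $q=Q^{-1}\lambda$ are assumed positive. We choose the time unit so that $\sum_j(\lambda_j+\mu_j)=1$.

An action is a vector in
$$
\mathcal U=\Big\{u\in\mathbb R_+^J:\ \sum_{j\in\mathcal B(l)}u_j\le1\text{ for each }l\Big\}.
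$$
Under action $u$, the vector of job counts has generator
$$
\mathcal L_uf(x)=\sum_j\lambda_j\big(f(x+e_j)-f(x)\big)+\sum_ju_jG_jf(x),
$$
where
$$
G_jf(x)=\mu_j1_{\{x_j>0\}}\sum_{k=0}^JR_{jk}\big(f(x-e_j+e_k)-f(x)\big).
$$
After uniformization, $u_j$ is the probability of selecting class $j$ at each transition, including fictitious ones. Effort given to an empty buffer is lost.

A *control* is any non-anticipating action process, possibly using extra randomness. A *policy* is a map $\pi:\mathbb Z_+^J\to\mathcal U$. Unless stated otherwise, the network starts empty. The average cost of a control is
$$
\mathrm{AC}=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t|x(h)|\,dh,
$$
and $\mathrm{AC}^*$ is its infimum over all controls.

The *nominal action* is $u^0_j=q_j/\mu_j$. We set $\varepsilon=1-\max_l\sum_{j\in\mathcal B(l)}u_j^0$ and assume $\varepsilon\ge0$. Let $\kappa_j$ be the expected number of services that a class $j$ job still needs. The *size* of the network is
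$$
N=\max\Big\{2,\ J,\ \max_j 1/q_j,\ \max_j\kappa_j\Big\}.
$$
It does not blow up as $\varepsilon\to0$. For the extended six-class networks of [9], $N=O(J)$.

### 2.2 Discounting as regeneration

Fix a horizon $H\ge3$, and let $T$ be an independent exponential time with mean $H$. For a policy $\pi$, let $\nu_\pi$ be the law of $x(T)$, and put
$$
V_\pi(x)=\mathbb E_x\int_0^\infty e^{-t/H}|x(t)|\,dt,\qquad r(\pi)=\mathbb E|x(T)|=V_\pi(0)/H .
$$
Thus $\nu_\pi$ is the stationary distribution of the network that is reset to the empty state at rate $1/H$. This is the modified chain of [9, Section 4.3] with $\gamma=H/(H+1)$, and $r(\pi)$ is the present discounted value used there.

An *action set* is a compact convex set $\mathcal A$ with $u^0\in\mathcal A\subset\mathcal U$. Let $r^*(\mathcal A)$ be the least value of $\mathbb E|x(T)|$ over controls with actions in $\mathcal A$, and let $r^*=r^*(\mathcal U)$. The Bellman equation holds and the minimum is attained by a policy [23, Chapters 6 and 11].

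Throughout, $M$ is any number with
$$
C_0\,N\log H\le M\le H,
$$
where $C_0$ is a large absolute constant. It also serves as the accuracy parameter, since our additive errors are of order $\sqrt H/M$. The next lemma gives the scale against which they should be measured. Proofs for Sections 2 and 3 are in Appendix A.

**Lemma 1.** *We have $r^*\le \mathrm{AC}^*$, and $r^*(\mathcal A)\le M^4\sqrt H$ for every action set. If $\varepsilon\le cN^{-4}$, then $r^*\ge cN^{-10}\min\{\sqrt H,1/\varepsilon\}$.*

### 2.3 Bands

The *band* of width $a$ is the action set
$$
\mathcal U_a=\{u\in\mathcal U:\ |u_j-u^0_j|\le a\,u_j^0\text{ for each }j\}.
$$
We always write $K=a\sqrt H$. On the diffusion scale, $K$ bounds the drift. A policy in the band can depend on the state in any way, and it can be unstable. Restricting to a band costs little.

**Lemma 2.** *If $M^8\le K\le\sqrt H/M^4$, then $r^*(\mathcal U_a)\le r^*+2M^6K^{-1/4}\sqrt H$.*

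## 3 Global optimality from on-policy residuals

### 3.1 The Bellman residual

A *critic* is a function with $0\le f(x)\le H(|x|+H)$. Every $V_\pi$ is a critic, and any approximation can be clipped to this range. Define
$$
S_f(x,u)=|x|+\mathcal L_uf(x)+\frac{f(0)-f(x)}H .
$$
By Dynkin's formula, every control satisfies
$$
\mathbb E|x(T)|=\mathbb E\,S_f\big(x(T),u(T)\big). \tag{3.1}
$$
Fix an action set $\mathcal A$ and a policy $\pi$ with actions in $\mathcal A$. The *residual* and its on-policy mean are
$$
\psi(x)=\Big(r(\pi)-\min_{u\in\mathcal A}S_f(x,u)\Big)^+,\qquad \operatorname{Res}(\pi,f)=\mathbb E_{x\sim\nu_\pi}\psi(x).
$$
By (3.1),
$$
\operatorname{Res}(\pi,f)\le\tfrac12\,\mathbb E_{\nu_\pi}\big|S_f(x,\pi(x))-r(\pi)\big|+\mathbb E_{\nu_\pi}\Big[S_f(x,\pi(x))-\min_{u\in\mathcal A}S_f(x,u)\Big].
$$
The first term measures the summands of the approximating martingale-process estimator [9, 14]. The second is the improvement still available in the surrogate computed from $f$.

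With the exact critic, $A_\pi(x,u)=S_{V_\pi}(x,u)-r(\pi)$ is the advantage function. The surrogate $N_1$ of [9] becomes $\mathcal N(\pi',\pi)=\mathbb E_{\nu_\pi}A_\pi(x,\pi'(x))$, and
$$
\operatorname{gap}(\pi):=\operatorname{Res}(\pi,V_\pi)=-\min_{\pi'}\mathcal N(\pi',\pi),
$$
where $\pi'$ ranges over policies with actions in $\mathcal A$. A zero gap does not by itself imply good performance.

**Example.** Take two stations in tandem, with $\lambda_1=\mu_1=\mu_2=1/3$ and $\mathcal A=\mathcal U$. On $\{x_2\le1\}$, let $\pi$ be optimal subject to station 1 idling when $x_2=1$. On $\{x_2\ge2\}$, let both stations idle. The only excluded action leads to states from which no job ever leaves, so $\operatorname{gap}(\pi)=0$. However, the stations never work at the same time. Hence $r(\pi)\ge H/6$, while $r^*\le M^4\sqrt H$.

### 3.2 Guarantee for arbitrary policies

Call $m$ a *ceiling* for $\pi$ if $\mathbb P_\pi\big(\sup_{t\le T}|x(t)|>m\big)\le H^{-9}$. This is also an on-policy quantity.

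**Theorem 1.** *Let $\mathcal A$ contain the band of width $M^{28}/\sqrt H$; for example, $\mathcal A=\mathcal U$. Let $\pi$ have actions in $\mathcal A$ and a ceiling $m\ge M^{16}\sqrt H$. If $M^{20}m^2/H\le d\le m$, then for every critic $f$,*
$$
r(\pi)-r^*\le\frac{3\sqrt H}M+\frac{M^5m}{d}\ \mathbb E_{x\sim\nu_\pi}\Big[\max_{|y-x|\le d}\psi(y)\Big].
$$

For $m=M^{16}\sqrt H$ and large $H$, we can take $d=M^{52}$. This radius is polylogarithmic in $H$, while the states of an optimal policy can be at distance of order $\sqrt H$.

The proof mixes the allocations of $\pi$ with those of an optimal policy, giving the latter a weight of about $d/m$. This moves the state by at most $d$ and removes that fraction of the optimality gap. Independent service noise would destroy both properties. We therefore give all the networks the same service times, and run the two being mixed with a delay so that the mixture is non-anticipating. The noise then costs only about $\sqrt d$.

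**Remark 1.** Suppose $\pi_j(x)\ge\vartheta u_j^0$ for some $\vartheta>0$ whenever $x_j>0$. The balance equations give $\nu_\pi(y)\ge\frac12\nu_\pi(x)\,\mathrm{rate}(x\to y)$, and states at distance $d$ are joined by at most $Jd$ transitions. The expectation in Theorem 1 is then at most $e^{C'd}\operatorname{Res}(\pi,f)$. Here $C'$ depends only on $J$, $\vartheta$ and the smallest positive rates and routing probabilities. For a fixed network and $d=M^{52}$, this factor is quasi-polynomial in $H$.

### 3.3 Guarantee for policies in a band

In a band, the factor $e^{C'd}$ can be replaced by an absolute constant. The reason is a Harnack inequality that holds uniformly over controls.

**Lemma 3.** *Let $a\le1/M$ and $t_0=1/(a^2M)$. Consider two networks under arbitrary controls with actions in $\mathcal U_a$, with $|x(0)-x'(0)|\le1/(aM^3)$. For every set $F$ of states,*
$$
\mathbb P\big(x'(t_0)\in F\big)\le C\,\mathbb P\big(x(t_0)\in F\big)+CH^{-10}.
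$$
*If $x(0)=x'(0)$, the same holds at every time $t\le t_0$.*

Our main result follows.

**Theorem 2.** *Let $f$ be any critic and $\pi$ any policy with actions in $\mathcal A$.*

*(a) If $\mathcal A\subset\mathcal U_a$ and $H^{-1/2}\le a\le M^{-16}$, then*
$$
r(\pi)-r^*(\mathcal A)\le M^{16}K^{3/2}H^{1/4}+M^{14}K^2\operatorname{Res}(\pi,f).
$$

*(b) If $H\ge M^{236}$ and $\mathcal A=\mathcal U_a$ with $a=M^{28}/\sqrt H$, then*
$$
r(\pi)-r^*\le\frac{3\sqrt H}M+M^{70}\operatorname{Res}(\pi,f). \tag{3.2}
$$

*(c) Let $\mathcal A=\mathcal U_a$ with $a\ge M^{28}/\sqrt H$. If $\pi$ has a ceiling $m\ge M^{16}\sqrt H$ with $am^2\le H/M^{23}$, then*
$$
r(\pi)-r^*\le\frac{3\sqrt H}M+M^9am\operatorname{Res}(\pi,f).
$$

Parts (a) and (b) assume nothing about $\pi$ beyond its range. With $f=V_\pi$, part (b) says that every policy at which the surrogate cannot be improved is globally near-optimal. Part (c) allows widths up to $M^{-55}$ when the queues stay on the diffusion scale. Such a band shrinks only logarithmically with $H$.

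**Remark 2.** The function $\psi$ is computed by a linear program once $r(\pi)$ is known, and it is 1-Lipschitz in $r(\pi)$. Its second moment is $O(H^4)$. So $O(H^4)$ simulated episodes estimate $r(\pi)$ and $\operatorname{Res}(\pi,f)$ to within 1 with probability $0.99$. Inequality (3.2) then gives a lower bound on $r^*$, and hence on $\mathrm{AC}^*$, against which any other policy can be compared. For a policy that is optimal in the band, with its exact critic, the residual is zero.

## 4 Proximal policy optimization

Let $\mathcal A\subset\mathcal U_a$ be as in Theorem 2(a), and set $\alpha=H^{-3}$. A move from $\pi$ to $\pi'$, both with actions in $\mathcal A$, is an *$\eta$-accurate proximal step* if
$$
\sup_{x,j}|\pi'_j(x)-\pi_j(x)|\le\alpha\qquad\text{and}\qquad\mathcal N(\pi',\pi)\le-\alpha\big(\operatorname{gap}(\pi)-\eta\big).
$$
The first condition is the trust region that clipping is meant to enforce. The second says that the surrogate has been approximately minimized. It involves only $\nu_\pi$.

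Such a step can be obtained from a value regression by the conservative update of Kakade and Langford [16]. Proofs for Sections 4 and 5 are in Appendix B.

**Lemma 4.** *For any function $f$, let $\hat\pi(x)$ minimize $\sum_ju_jG_jf(x)$ over $u\in\mathcal A$. Then $\pi'=(1-\alpha)\pi+\alpha\hat\pi$ is an $\eta$-accurate proximal step with*
$$
\eta=10a\inf_{z\in\mathbb R}\mathbb E_{\nu_\pi}|V_\pi-f-z|.
$$

Data for this regression are cheap. One episode gives a state $x\sim\nu_\pi$, and a second episode started at $x$ gives the unbiased label $H|x(T)|$ for $V_\pi(x)$.

**Theorem 3.** *Start from any policy $\pi_0$ with actions in $\mathcal A$, and make $I\ge M^{14}K^2H^3\log H$ proximal steps, each $\eta$-accurate. Then*
$$
r(\pi_I)-r^*(\mathcal A)\le M^{16}K^{3/2}H^{1/4}+M^{14}K^2(\eta+7).
$$
*In the setting of Theorem 2(b), this gives $r(\pi_I)-r^*\le3\sqrt H/M+M^{70}(\eta+7)$.*

All sampled states come from running the current policy from the empty state. The method uses no exploration bonus and no designed initial distribution.

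## 5 The long-run average cost objective

A policy trained with resets is unconstrained on states that it never sees, so it need not be stable. We therefore imitate the resets in the real network, using a small reserve of capacity. Let $\varepsilon>0$ and $\delta\in(0,1]$, and set
$$
M=\frac{C_1N^5}{\delta}\log\frac2\varepsilon,\qquad H=\frac{M^{36}}{\varepsilon^2},\qquad K=M^{108},\qquad\mathcal A=\mathcal U_a\cap\Big(1-\frac{\varepsilon}{M^3}\Big)\mathcal U .
$$
Put $H_1=H/M^3$. For a policy $\pi$ with actions in $\mathcal A$, the *epoch control* labels each job as new or old and operates as follows.

1. Arriving jobs are new. They are scheduled by applying $\pi$ to the counts of new jobs.
2. At the start of an epoch, draw $T_1$ uniformly from $[H_1,2H_1]$. The epoch ends at the first elapsed time $t\ge T_1$ with at most $M^5\sqrt H$ new jobs, or at $3H_1$ if that comes first. All new jobs then become old.
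3. Old jobs are processed one at a time, in order, until they leave. The job in process receives the fraction $\varepsilon/M^3$ of its current station.

**Theorem 4.** *There are absolute constants $C_1$ and $C_2$ with the following property. Suppose $\varepsilon\le M^{-C_2}$, and suppose that either*

*(i) some critic satisfies $\operatorname{Res}(\pi,f)\le M^{-C_2}/\varepsilon$, or*

*(ii) $\pi$ results from $\lceil\varepsilon^{-7}\rceil$ proximal steps, started from any policy with actions in $\mathcal A$, each of accuracy $\eta\le M^{-C_2}/\varepsilon$.*

*Then the epoch control has average cost at most $(1+\delta)\,\mathrm{AC}^*$.*

The condition on $\varepsilon$ holds once $1/\varepsilon$ exceeds a fixed polynomial in $N/\delta$. The other stations may have any loads up to $1-\varepsilon$. Since $\mathrm{AC}^*$ is of order $1/\varepsilon$, condition (i) asks for a relative residual that depends on the load only through $\log(1/\varepsilon)$.

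## 6 Conclusion

In a heavily loaded multiclass queueing network, the quantities that a policy optimization method already measures control its distance from the global optimum. Within a band of randomized policies, near-optimal scheduling reduces to a polynomial number of on-policy regressions.

Three questions remain. We do not know whether polynomial constants hold for all policies whose action probabilities are bounded below; Remark 1 gives only a quasi-polynomial factor for a fixed network. Our convexity argument uses the fact that a service never increases the cost, so general holding costs need another idea. Finally, it would be valuable to identify networks whose value functions can provably be fitted by small neural networks, since Theorem 4 would then yield a complete polynomial-time algorithm.

## Appendix

## A Proofs of the results in Sections 2 and 3

### A.1 Preliminaries

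The constant $C_0$ is chosen so that $CN\log H\le M$ for every absolute constant $C$ below. We use
$$
|Qz|\le2|z|,\qquad Q^{-1}\ge0,\qquad|Q^{-1}z|\le N|z|,\qquad\mathbf 1^TQ\ge0 .
$$
Put $n=10H\log H$, so that $\mathbb P(T>n)=H^{-10}$. The number of jobs never exceeds the number of arrivals, and $\psi(x)\le3H(|x|+H)$. Hence every control satisfies
$$
\mathbb E|x(T)|^2\le CH^2,\qquad\mathbb E\,\psi(x(T))^2\le CH^4. \tag{A.1}
$$

We use Freedman's inequality in the following form [25]. If a martingale $\xi$ starts at zero, has jumps of size at most $b$, and has predictable variation at most $v$ on $[0,t]$, then
$$
\mathbb P\Big(\sup_{[0,t]}|\xi|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2(v+bz)}\Big).
$$

**A common probability space.** Let $Z_0,\dots,Z_J$ be independent compound Poisson processes. The process $Z_0$ jumps by $e_j$ at rate $\lambda_j$. For $j\ge1$, the process $Z_j$ jumps by $e_k-e_j$ at rate $q_jR_{jk}$, $0\le k\le J$. Write $p_j=\mu_ju_j$. If the control is a non-anticipating functional of the path, the network is realized by the random time change [10, Chapter 6], [19]
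$$
x(t)=Z_0(t)+\sum_jZ_j(\theta_j(t)),\qquad\theta_j(t)=\int_0^t\frac{p_j}{q_j}1_{\{x_j>0\}}\,dh\le Nt .
$$

Let $\hat Z_j$ be $Z_j$ minus its mean, extended by zero to negative times. For $\Theta\in\mathbb R^{J+1}$, put $\mathcal W(\Theta)=\sum_{j=0}^J\hat Z_j(\Theta_j)$. Define
$$
\Theta(t)=(t,\theta(t)),\qquad W(t)=\mathcal W(\Theta(t)),\qquad y_j(t)=\int_0^tp_j1_{\{x_j=0\}}\,dh.
$$
Since $\lambda=Qq$,
$$
x(t)=W(t)-Q\big(q_j(\theta_j(t)-t)\big)_j=W(t)-Q\int_0^t(p-q)\,dh+Qy(t). \tag{A.2}
$$
For $t<0$ we set $x=y=0$, $p=q$ and $\theta_j(t)=t$, so that (A.2) remains true. Its first form gives
$$
|\theta_j(t)-t|\le N^2\big(|W(t)|+|x(t)|\big),\qquad\theta_j(t)-t\le N^2|W(t)|. \tag{A.3}
$$

Let $\mathcal G$ be the event that
$$
|\mathcal W(\Theta)-\mathcal W(\Theta')|\le M^2\max\{1,\|\Theta-\Theta'\|_\infty\}^{1/2}\quad\text{for all }\Theta,\Theta'\le Nn\mathbf 1. \tag{A.4}
$$
Apply Freedman's inequality to each coordinate of each $\hat Z_j$ on each interval in $[0,Nn+1]$ with integer endpoints. A union bound gives $\mathbb P(\mathcal G^c)\le H^{-10}$. On $\mathcal G$, every control has $|W(t)|\le M^3\sqrt H$ for $t\le n$.

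The next lemma is a version of the standard comparison for the reflection map of [13].

**Lemma 5.** *Let $y,\hat y$ be continuous and nondecreasing on $[0,t]$ and vanish at $0$. Suppose that $x=z+Qy\ge0$ and that $y_j$ increases only when $x_j=0$. Suppose also that $|z+Q\hat y-\hat x|\le b$ on $[0,t]$ for some $\hat x\ge0$. Then on $[0,t]$:*

*(a) $y-\hat y\le bQ^{-1}\mathbf 1$ and $|x|\le|\hat x|+2Jb$;*

*(b) if $\hat y_j$ increases only when $\hat x_j=0$, then $|x-\hat x|\le3N^2b$.*

*Proof.* Let $D_j=\max_{[0,t]}(y_j-\hat y_j)\ge0$. If $D_j>0$, there are times at which $x_j=0$ and $y_j-\hat y_j$ is arbitrarily close to $D_j$. At those times $(Q(y-\hat y))_j\le b$. Hence $D_j\le b+\sum_kR_{kj}D_k$, which is also true when $D_j=0$. So $D\le bQ^{-1}\mathbf 1$. As $\mathbf 1^TQ\ge0$,
$$
|x|\le|\hat x|+b+\mathbf 1^TQ(y-\hat y)\le|\hat x|+b+Jb.
$$
In case (b) the roles of the two paths can be exchanged. This gives $|y-\hat y|\le JNb$ and $|x-\hat x|\le b+2JNb$. ∎

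We record two consequences, valid on $\mathcal G$ for $t\le n$. For a control in $\mathcal U_a$ with $a\ge H^{-1/2}$, take $\hat x=\hat y=0$ and $b=M^3\sqrt H+2an$ to get
$$
|x(t)|+|y(t)|\le M^5aH. \tag{A.5}
$$
For a constant action $u\ge u^0$, take $\hat x=0$ and $\hat y(t)=(p-q)t$ to get
$$
|x(t)|\le\tfrac12M^4\sqrt H. \tag{A.6}
$$
The right sides are therefore ceilings for these policies.

**Lemma 6.** *Let $V=Hv$ be the optimal value function for $\mathcal A$, and let $r_0=v(0)=r^*(\mathcal A)$. Every control with actions in $\mathcal A$ has a nondecreasing process $\Lambda$ and a martingale $\xi$, both starting at zero, such that*
$$
r_0\le v(x(t))\le r_0+\frac{tr_0+\Lambda(t)}H+\xi(t), \tag{A.7}
$$
$$
\int_0^t|x|\,dh\le\int_0^tv(x)\,dh+\Lambda(t)+H\xi(t)\le\Big(1+\frac tH\Big)\Big(tr_0+\Lambda(t)+H\sup_{[0,t]}|\xi|\Big). \tag{A.8}
$$
*Moreover, $\mathbb E\Lambda(H)\le3H(\mathbb E|x(T)|-r_0)$, and $\Lambda=0$ under an optimal policy. With probability at least $1-H^{-10}$, $\sup_{[0,n]}|\xi|\le M\sqrt H$.*

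*Proof.* Networks started at $x$ and $x+e_j$ that use the same actions can be coupled so that the second equals the first plus at most one job. Either can copy the actions of the other, so $0\le v(x+e_j)-v(x)\le1$. In particular, $r_0\le v(x)\le r_0+|x|$.

By the Bellman equation, $A^*(x,u)=|x|+\mathcal L_uV(x)-v(x)$ is nonnegative for $u\in\mathcal A$. Put $\Lambda(t)=\int_0^tA^*\,dh$, and let $\xi$ be the martingale part of $v(x(t))$. Then
$$
Hv(x(t))+\int_0^t|x|\,dh=Hr_0+\int_0^tv(x)\,dh+\Lambda(t)+H\xi(t). \tag{A.9}
$$
The two bounds on $v$ give (A.7) and (A.8). By (3.1),
$$
\mathbb E|x(T)|-r_0=\mathbb EA^*(x(T),u(T))\ge\frac{\mathbb E\Lambda(H)}{eH}.
$$
Finally, $v(x(t))$ jumps by at most 1, at rate at most 1, so Freedman's inequality bounds $\xi$. ∎

**Proof of Lemma 1.** The bound $r^*(\mathcal A)\le M^4\sqrt H$ follows from (A.6) with $u=u^0$ and from (A.1).

For $\mathcal A=\mathcal U$, identity (A.9) gives $H\mathbb E|x(t)|+\mathbb E\int_0^t|x|\,dh\ge tr^*$. If the average cost is finite, then $\mathbb E|x(t)|$ is bounded along a sequence $t\to\infty$. Hence $\mathrm{AC}\ge r^*$.

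For the lower bound, let $\omega_j\le N^2$ be the expected remaining work of a class $j$ job at a station of load $1-\varepsilon$. Under any control, the drift of $\omega^Tx$ is at least $-\varepsilon$. For $1\le h\le t$, let $X$ be the increment of its martingale part over $[t-h,t]$. Then $\omega^Tx(t)\ge(X-\varepsilon h)^+$.

We have $\mathbb EX^2\ge h\sum_j\lambda_j\omega_j^2\ge h(1-\varepsilon)^2$, and Freedman's inequality gives $\mathbb EX^4\le CN^8h^2$. By Hölder's inequality, $\mathbb EX^+=\frac12\mathbb E|X|\ge c_1N^{-4}\sqrt h$ for an absolute constant $c_1$. Thus
$$
N^2\,\mathbb E|x(t)|\ge c_1N^{-4}\sqrt h-\varepsilon h.
$$
Take $h=\min\{H,(c_1/(2N^4\varepsilon))^2\}$ and use $\mathbb P(T\ge h)\ge1/e$. ∎

### A.2 Local mixtures of two policies

For a window length $w$, let $\varphi$ be the symmetric triangular probability density on $[w,3w]$. Then $\varphi\le1/w$ and $|\varphi'|\le1/w^2$. For a path $g$, write
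$$
\tilde g(t)=\int\varphi(h)\,g(t-h)\,dh .
$$
Superscripts indicate the policy. All networks are driven by the same $Z_0,\dots,Z_J$.

Call a policy $\sigma$ *$(m,w,\mathcal A')$-regular* if, with probability at least $1-H^{-9}$,
$$
|\tilde x^\sigma(t)|+|\tilde y^\sigma(t)|\le m\quad\text{and}\quad\tilde u^\sigma(t)\in\mathcal A'\qquad\text{for all }t\le n. \tag{A.10}
$$

**Lemma 7.** *Let $M^8\le K\le\sqrt H/M^4$, and put $w_K=M^4H/\sqrt K$ and $m_K=M^2\sqrt{KH}$. Then $M^6m_K\le w_K\le H$, and some policy with cost $r^*$ is $(m_K,w_K,\mathcal U_a)$-regular.*

*Proof.* The inequalities are immediate. Choose an optimal policy $\sigma$ for $\mathcal U$ that gives no effort to empty buffers, so that $y^\sigma=0$. By Lemmas 1 and 6, with probability at least $1-2H^{-10}$, the event $\mathcal G$ holds and
$$
\int_0^n|x^\sigma|\,dh\le M^6H^{3/2}.
$$
Then $|\tilde x^\sigma|\le M^6H^{3/2}/w_K=m_K$ on $[0,n]$.

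Since $y^\sigma=0$, the derivative of $\theta_j^\sigma(t)-t$ is $p_j^\sigma/q_j-1$. Integration by parts and (A.3) give
$$
\Big|\frac{\tilde p^\sigma_j(t)}{q_j}-1\Big|\le\frac1{w_K^2}\int_0^n|\theta^\sigma_j(h)-h|\,dh\le\frac{M^8H^{3/2}}{w_K^2}=a .
$$
Finally, $\tilde u^\sigma(t)\in\mathcal U$ by convexity. ∎

The next lemma is the main construction.

**Lemma 8.** *Suppose that*
$$
m\ge M^3\sqrt H,\qquad M^6m\le w\le H,\qquad M^{13}\le d\le M^5m,
$$
*and put $s=d/(M^5m)$. Let $m$ be a ceiling for $\pi$, and let $\sigma$ be $(m,w,\mathcal A')$-regular for an action set $\mathcal A'$. Then there is a control, with state $x'$, such that*
$$
\mathbb E|x'(T)|\le(1-s)\,r(\pi)+s\,r(\sigma)+M^4\big(\sqrt d+s\sqrt w\big), \tag{A.11}
$$
$$
\mathbb P\Big(\sup_{t\le T}|x'(t)-x^\pi(t)|>d\Big)\le3H^{-9}. \tag{A.12}
$$
*Each of its actions has the form $(1-s)u+su'$, where $u$ is $u^0$ or an action of $\pi$, and $u'\in\mathcal A'$.*

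*Proof.* **Step 1: the control.** Let $\tau=d/4$, and mark the quantities of the new network with a prime. At time $t$ it uses the action
$$
(1-s)\,u^\pi(t-\tau)+s\,\tilde u^\sigma(t),
$$
with $u^0$ in place of $\tilde u^\sigma(t)$ whenever the latter is outside $\mathcal A'$. It does so until the first time $\zeta$ at which, for some $j$, one of the inequalities
$$
0<\theta'_j(t)-\theta^\pi_j(t-\tau)<2\tau,\qquad\theta^\sigma_j(t-w)<\theta'_j(t) \tag{A.13}
$$
fails. From then on it uses $u^0$. The clocks are continuous, and (A.13) holds at $t=0$.

The history of $x'$ up to time $t$ reveals $Z_0$ on $[0,t]$ and $Z_j$ on $[0,\theta_j'(t)]$. While (A.13) holds, these segments determine the $\pi$-network up to time $t-\tau$ and the $\sigma$-network up to time $t-w$. They therefore determine the action and whether $\zeta$ has occurred. So the control is non-anticipating.

Let $\mathcal E$ be the event that $T\le n$, that $\mathcal G$ and (A.10) hold, and that $|x^\pi|\le m$ on $[0,T]$. Then $\mathbb P(\mathcal E^c)\le3H^{-9}$. In Steps 2 to 4 we work on $\mathcal E$ at times $t\le\min\{\zeta,T\}$.

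**Step 2: the noise.** Put $z'=x'-Qy'$. The second form of (A.2), applied to all three networks, gives
$$
z'(t)+Q\big[(1-s)y^\pi(t-\tau)+s\tilde y^\sigma(t)\big]=(1-s)x^\pi(t-\tau)+s\tilde x^\sigma(t)+\chi(t), \tag{A.14}
$$
where
$$
\chi(t)=\big[W'(t)-W^\pi(t-\tau)\big]+s\big[W^\pi(t-\tau)-\tilde W^\sigma(t)\big].
$$
By (A.4) and (A.13), the first bracket has norm at most $M^2\sqrt{2\tau}$. For $h\in[w,3w]$, (A.3) and $|W|\le m$ give
$$
\|\Theta^\pi(t-\tau)-\Theta^\sigma(t-h)\|_\infty\le3w+3N^2m+N^2|x^\sigma(t-h)| .
$$
The $\varphi$-average of the right side is at most $4w$. By (A.4) and Jensen's inequality, the second bracket has norm at most $3M^2\sqrt w$. Therefore
$$
|\chi(t)|\le3M^2\big(\sqrt\tau+s\sqrt w\big).
$$

**Step 3: cost and displacement.** Lemma 5(a), applied to (A.14), gives
$$
|x'(t)|\le(1-s)|x^\pi(t-\tau)|+s|\tilde x^\sigma(t)|+M^3\big(\sqrt d+s\sqrt w\big). \tag{A.15}
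$$
Next take $\hat x(t)=x^\pi(t-\tau)$ and $\hat y(t)=(1-s)y^\pi(t-\tau)$. Here $\hat y_j$ increases only when $\hat x_j=0$. By (A.14),
$$
|z'+Q\hat y-\hat x|=\big|\chi+s(\tilde x^\sigma-Q\tilde y^\sigma-\hat x)\big|\le3M^2\sqrt\tau+4sm\le4\tau/M^4,
$$
where we used $\sqrt\tau\ge M^6$ and $sm=4\tau/M^5$. Lemma 5(b) now gives
$$
|x'(t)-x^\pi(t-\tau)|\le\tau/M^2. \tag{A.16}
$$

**Step 4: the construction does not stop.** Subtract the first forms of (A.2) for $x'(t)$ and $x^\pi(t-\tau)$. With (A.16), this gives
$$
|\theta_j'(t)-\theta_j^\pi(t-\tau)-\tau|\le N^2\big(M^2\sqrt{2\tau}+\tau/M^2\big)\le\tau/2 .
$$
By (A.3) and $w\ge M^6m$, we also have
$$
\theta_j^\sigma(t-w)\le t-w+N^2m<t-\tau-2N^2m\le\theta_j^\pi(t-\tau)\le\theta_j'(t).
$$
So the inequalities (A.13) are strict at time $\min\{\zeta,T\}$. Hence $\zeta>T$ on $\mathcal E$.

**Step 5: conclusion.** A delay can only reduce the discounted cost of a network that starts empty. Thus $\mathbb E|x^\pi(T-\tau)|\le r(\pi)$ and $\mathbb E|\tilde x^\sigma(T)|\le r(\sigma)$. Use (A.15) on $\mathcal E$, and use (A.1) with the Cauchy–Schwarz inequality on $\mathcal E^c$. This proves (A.11).

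On $\mathcal E$, (A.2) and (A.4) give
$$
|x^\pi(t)-x^\pi(t-\tau)|\le M^2\sqrt{N\tau}+2\tau\le3\tau.
$$
Together with (A.16), this proves (A.12). ∎

Suppose now that $\mathcal A'\subset\mathcal A$ and that $\pi$ has actions in $\mathcal A$. Then the control of Lemma 8 has actions in $\mathcal A$. By (3.1) and the definition of $\psi$,
$$
\mathbb E|x'(T)|\ge r(\pi)-\mathbb E\psi(x'(T)).
$$
Combining this with (A.11) and dividing by $s$, we obtain
$$
r(\pi)-r(\sigma)\le\frac{M^9m}{\sqrt d}+M^4\sqrt w+\frac{M^5m}d\,\mathbb E\psi(x'(T)). \tag{A.17}
$$
The last coefficient is at most $H$.

### A.3 Proofs of the guarantees

**Proof of Lemma 2.** Apply Lemma 8 with $\pi\equiv u^0$, the policy $\sigma$ of Lemma 7, $m=m_K$, $w=w_K$ and $s=1$. By (A.6), $m_K$ is a ceiling for $\pi$. The resulting control has actions in $\mathcal U_a$. Since $d\le w_K$, its cost is at most
$$
r^*+2M^4\sqrt{w_K}=r^*+2M^6K^{-1/4}\sqrt H.\qquad∎
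$$

**Proof of Theorem 1.** The hypotheses imply $m\le H/M^{20}$ and $\sqrt H\ge M^{36}$. Take $\sigma$ from Lemma 7 with $K=M^{28}$. Then $w=H/M^{10}$ and $m_K=M^{16}\sqrt H\le m$, so Lemma 8 applies. Each of the first two terms in (A.17) is at most $\sqrt H/M$. By (A.12) and (A.1),
$$
\mathbb E\psi(x'(T))\le\mathbb E_{x\sim\nu_\pi}\Big[\max_{|y-x|\le d}\psi(y)\Big]+CH^{-5/2}.
$$
The last term contributes at most $1\le\sqrt H/M$ to (A.17). ∎

**Proof of Lemma 3.** Call two laws *comparable* if, on every set, each is at most $C$ times the other plus $CH^{-10}$. The two ends of a chain of boundedly many comparable laws are comparable.

Consider any non-anticipating service rates with $|p_j/q_j-1|\le a$, whether or not they respect the station capacities. By Girsanov's theorem for point processes [6, Chapter VI], the change of measure with log-density
$$
\sum_j\Big(\int_0^t\log\frac{q_j}{p_j}\,dn_j+\int_0^t(p_j-q_j)1_{\{x_j>0\}}\,dh\Big)
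$$
turns the network into the nominal one. Here $n_j$ counts class $j$ service completions.

Let $t\le t_0$. Under either measure, the log-density is a drift of size at most $Ca^2t_0=C/M$ plus a martingale. The martingale has jumps at most $2/M$ and predictable variation at most $C/M$. By Freedman's inequality, the log-density lies in $[-1,1]$ except with probability $2e^{-cM}\le H^{-10}$. So the law of the state at time $t$ is comparable with the nominal law from the same initial state. This proves the last claim of the lemma.

Let $x^-$ be the coordinatewise minimum of $x(0)$ and $x'(0)$. By symmetry, it remains to show that the nominal laws at time $t_0$ from $x(0)$ and from $x^-$ are comparable.

Run a nominal network $X$ from $x^-$, together with a vector $D$ of extra jobs, $D(0)=x(0)-x^-$. When $D_j>0$, serve an extra class $j$ job at rate $aq_j+q_j1_{\{X_j=0\}}$ and route it as usual. Then $X+D$ is a network started at $x(0)$ with rates $p_j=q_j(1+a1_{\{D_j>0\}})$. Its law at time $t_0$ is therefore comparable with the nominal law from $x(0)$.

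While $D\ne0$, the function $\sum_j\kappa_jD_j$ has drift at most $-a/N$. Also $|D|$ never increases. From any time, the expected further time until $D=0$ is thus at most $N^2|D(0)|/a\le t_0N^2/M^2$. Markov's inequality on successive intervals of twice this length gives
$$
\mathbb P(D(t_0)\ne0)\le2^{-\lfloor M^2/(2N^2)\rfloor}\le H^{-10}.
$$
So the laws of $X(t_0)+D(t_0)$ and $X(t_0)$ are comparable. ∎

**Proof of Theorem 2.** In parts (a) and (c) we use Lemma 8 with $d=1/(aM^3)$. The control it produces has actions in $\mathcal U_a$. We first bound $\mathbb E\psi(x'(T))$.

Let $P^\pi$ be the transition kernel of $\pi$ over time $t_0$. For $t\ge t_0$, apply Lemma 3 conditionally on the history of $x'$ at time $t-t_0$. This gives
$$
\begin{aligned}
\mathbb P(x'(t)\in F)&\le C\,\mathbb E\Big[\min_{|y-x'(t-t_0)|\le d}P^\pi(y,F)\Big]+CH^{-10}\\
&\le C\,\mathbb P(x^\pi(t)\in F)+C\,\mathbb P\big(|x'(t-t_0)-x^\pi(t-t_0)|>d\big)+CH^{-10}.
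\end{aligned}
$$
For $t<t_0$, use the last claim of Lemma 3. Averaging over $T$ and using (A.12), we get
$$
\mathbb P(x'(T)\in F)\le C\nu_\pi(F)+CH^{-9}.
$$
Integrate this over the sets $F=\{\psi>z\}$ for $0\le z\le H^6$, and bound the remaining part by (A.1). The result is
$$
\mathbb E\psi(x'(T))\le C\operatorname{Res}(\pi,f)+CH^{-2}. \tag{A.18}
$$

For (a), let $\sigma$ be optimal for $\mathcal A$, and take $m=M^5aH$ and $w=M^6m$. By (A.5) and the convexity of $\mathcal A$, $m$ is a ceiling for $\pi$ and $\sigma$ is $(m,w,\mathcal A)$-regular. The bounds on $a$ give the other hypotheses of Lemma 8. Now (A.17) and (A.18) give
$$
r(\pi)-r^*(\mathcal A)\le M^{31/2}a^{3/2}H+M^{19/2}\sqrt{aH}+1+CM^{13}a^2H\operatorname{Res}(\pi,f).
$$
Since $1\le\sqrt{aH}\le a^{3/2}H=K^{3/2}H^{1/4}$, part (a) follows.

For (b), combine (a) with Lemma 2 at $K=M^{28}$, and note that $M^{58}H^{1/4}\le\sqrt H/M$.

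For (c), the hypotheses give $M^{20}m^2/H\le d\le m$. Repeat the proof of Theorem 1, using (A.18) for the last term of (A.17). ∎

## B Proofs of the results in Sections 4 and 5

Since $A_\pi(x,\pi(x))=0$, we have
$$
A_\pi(x,u)=\sum_j\big(u_j-\pi_j(x)\big)G_jV_\pi(x). \tag{B.1}
$$

**Proof of Lemma 4.** The trust region condition is clear, and $\mathcal N(\pi',\pi)=\alpha\mathcal N(\hat\pi,\pi)$. Put $g=V_\pi-f-z$. By (B.1) and the choice of $\hat\pi$,
$$
\begin{aligned}
A_\pi(x,\hat\pi(x))-\min_{u\in\mathcal A}A_\pi(x,u)&\le2a\sum_ju_j^0|G_jg(x)|\\
&\le2a\Big(|g(x)|+\sum_{j,k}q_jR_{jk}1_{\{x_j>0\}}|g(x-e_j+e_k)|\Big).
\end{aligned}
$$
We have $q_j\le2\mu_j\pi_j(x)$. In the stationary network with resets, the flow into a state $y$ equals the flow out of it, which is at most $2\nu_\pi(y)$. So the double sum has $\nu_\pi$-mean at most $4\,\mathbb E_{\nu_\pi}|g|$. Hence $\mathcal N(\hat\pi,\pi)\le-\operatorname{gap}(\pi)+10a\,\mathbb E_{\nu_\pi}|g|$. ∎

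**Proof of Theorem 3.** Consider one step from $\pi$ to $\pi'$. By (3.1),
$$
r(\pi')-r(\pi)=\mathbb E_{\nu_{\pi'}}A_\pi(x,\pi'(x)).
$$
Transitions occur at rate at most 1, so $\big|V_\pi(x)-H|x|\big|\le H^2$. By (B.1), $|A_\pi(x,\pi'(x))|\le3\alpha H^2$.

The two networks can be coupled so that they separate at rate at most $\alpha$. The total variation distance between $\nu_{\pi'}$ and $\nu_\pi$ is therefore at most $\alpha H$. It follows that
$$
r(\pi')-r(\pi)\le\mathcal N(\pi',\pi)+6\alpha^2H^3\le-\alpha\operatorname{gap}(\pi)+\alpha(\eta+6).
$$

Put $\Delta_i=r(\pi_i)-r^*(\mathcal A)$, $E=M^{16}K^{3/2}H^{1/4}$ and $D=M^{14}K^2$. Theorem 2(a) gives $\operatorname{gap}(\pi_i)\ge(\Delta_i-E)/D$. Hence
$$
\Delta_{i+1}\le\Big(1-\frac\alpha D\Big)\Delta_i+\frac\alpha D\big(E+D(\eta+6)\big).
$$
Since $\Delta_0\le H$, we get $\Delta_I\le E+D(\eta+6)+1$. The last claim follows from Lemma 2, as in Theorem 2(b). ∎

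**Proof of Theorem 4.** For large $C_1$ and $C_2$ we have $\log H\le3\log(1/\varepsilon)$. The standing condition on $M$, the conditions on $a$ in Theorem 2(a), and those on $K$ in Lemma 7 all hold.

Put $r_0=r^*(\mathcal A)$ and $\Delta=r(\pi)-r_0$. We have
$$
M^{16}K^{3/2}H^{1/4}=M^{187}\varepsilon^{-1/2},\qquad M^{14}K^2=M^{230},\qquad M^{230}H^3\log H\le\varepsilon^{-7}.
$$
So Theorem 2(a) in case (i), or Theorem 3 in case (ii), gives
$$
K^2\Delta\le\frac1{M^2\varepsilon}=\frac{\sqrt H}{M^{20}}. \tag{B.2}
$$

**Step 1: the reserve costs little.** Under the constant action $u^+=(1+\varepsilon/2)u^0\in\mathcal U_a$, the network is a Jackson network with $2J/\varepsilon$ jobs on average in steady state [15]. By the monotone coupling in the proof of Lemma 6, $r(u^+)\le2J/\varepsilon$.

Apply Lemma 8 to the constant policy $u^+$ and the policy $\sigma$ of Lemma 7, with $m=m_K$, $w=w_K$ and $s=1-2M^{-3}$. The ceiling comes from (A.6). Both $u^+$ and $u^0$ use at most $1-\varepsilon/2$ of each station, so the mixture uses at most $1-\varepsilon/M^3$. Its actions therefore lie in $\mathcal A$, and
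$$
r_0\le r^*+\frac{4J}{M^3\varepsilon}+2M^6K^{-1/4}\sqrt H\le \mathrm{AC}^*+\frac1{M^2\varepsilon}. \tag{B.3}
$$
Since $r^*\le2J/\varepsilon$, we also have $r_0\le3J/\varepsilon$.

**Step 2: new jobs.** The epochs are independent and identically distributed. In each one, the new jobs form a network $x$ that starts empty and follows $\pi$. For a stopping time $\tau\le3H_1$, (A.7) and (A.8) give
$$
\begin{aligned}
\mathbb E\int_0^\tau|x|\,dt&\le r_0\,\mathbb E\tau+\int_0^{3H_1}\mathbb E\big[v(x(t))-r_0\big]dt+\mathbb E\Lambda(H)\\
&\le r_0\,\mathbb E\tau+\frac{9H_1^2r_0}H+6H\Delta .
\end{aligned} \tag{B.4}
$$
An epoch lasts at least $H_1$. By the renewal-reward theorem, (B.2) and (B.3), the average number of new jobs is at most
$$
r_0(1+9M^{-3})+6M^3\Delta\le \mathrm{AC}^*+\frac3{M^2\varepsilon}.
$$

**Step 3: the batch of old jobs.** Let $B$ be the number of jobs that become old at the end of an epoch, and put $m_1=M^5\sqrt H$. If $B\le m_1$, then also $B\le|x(T_1)|$. By (B.4) with $\tau=2H_1$, we have $\mathbb E|x(T_1)|\le M/\varepsilon$. So
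$$
\mathbb E[B^2;\,B\le m_1]\le m_1M/\varepsilon=H/M^{12}.
$$

If $B>m_1$, then $|x|>m_1$ throughout $[2H_1,3H_1]$. Continuing the network under $\pi$ up to time $H$, we get $\int_0^H|x|\,dt\ge M^2H^{3/2}$. Outside an event of probability $H^{-10}$, (A.8) bounds this integral by $4MH^{3/2}+2\Lambda(H)$. This forces $\Lambda(H)\ge3H^{3/2}$. By Markov's inequality,
$$
\mathbb P(B>m_1)\le\Delta/\sqrt H+H^{-10}.
$$
On $\mathcal G$ we have $B\le M^5K\sqrt H$, by (A.5). Since $B$ is at most the number of arrivals in $[0,H]$, the event $\mathcal G^c$ contributes at most $CH^{-3}$ to $\mathbb EB^2$. With (B.2),
$$
\mathbb EB^2\le\frac H{M^{12}}+M^{10}K^2\sqrt H\,\Delta+1\le\frac{2H}{M^{10}}. \tag{B.5}
$$

**Step 4: old jobs.** From any class, the remaining processing time of an old job has mean at most $N^2M^3/\varepsilon\le b:=M^5/\varepsilon$. By the Markov property, its second moment is at most $2b^2$. The total processing time $Y$ of a batch therefore satisfies
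$$
\mathbb E[Y\mid B]\le bB,\qquad\mathbb E[Y^2\mid B]\le2b^2B^2.
$$
By (B.5), $b\,\mathbb EB\le H_1/2$.

Batches arrive at least $H_1$ apart. The waiting time of a batch is at most what it would be if they arrived exactly $H_1$ apart. That waiting time depends only on earlier batches. By Kingman's bound [18], its mean is at most
$$
\frac{\mathbb EY^2}{2(H_1-\mathbb EY)}\le\frac{2b^2\,\mathbb EB^2}{H_1}.
$$
The expected total time that the jobs of one batch spend as old jobs is thus at most
$$
\mathbb EB\cdot\frac{2b^2\,\mathbb EB^2}{H_1}+b\,\mathbb EB^2\le2b\,\mathbb EB^2.
$$
By (B.5), the average number of old jobs is at most $2b\,\mathbb EB^2/H_1\le4/(M^2\varepsilon)$.

Adding new and old jobs gives $\mathrm{AC}\le \mathrm{AC}^*+7/(M^2\varepsilon)$. By Lemma 1, $\mathrm{AC}^*\ge cN^{-10}/\varepsilon$. For large $C_1$, the excess is at most $\delta\,\mathrm{AC}^*$. ∎
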